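\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\VA}{\mathrm{VA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\PIDUA}{\mathrm{PIDUA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{introA}{The three ratios coincide}
\newtheorem*{introB}{Exchange Lemma}
\newtheorem*{introC}{Markets}
\newtheorem*{introD}{Unknown acceptance probabilities}

\title{\textbf{Optimal Prophet Inequalities from One Sample\\ for Every Known Finite-Horizon Markov Decision Process}}
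\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite Markov decision process with a finite horizon and known transitions. Rewards are non-negative and independent across stages, and the rewards of a stage are revealed on entering it. We compare three agents: one holds a single sample of the rewards, one knows their distributions, and one knows their realizations but not the outcomes of the transitions. We prove that in every such process the three worst-case competitive ratios are equal, and we give their common value by a linear programming formula. In the worst case over rewards, one sample is therefore exactly as good as full distributional knowledge. On directed acyclic graphs of width $k$, the ratio is always $1/k$ or $1/(k+1)$. This closes the gap between $1/(2k)$ and $1/(k+1)$ left by Cristi and Oren for known distributions.

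We then couple many processes through buyers with XOS valuations. If each reachable paying state of each process can be reached with certainty, one sample attains the smallest of the individual ratios, and this is optimal. Finally, for prophet inequalities with delayed and uncertain acceptance and i.i.d.\ delays of known law and mean $d$, we obtain the optimal ratio $1/(d+2)$ from one sample without knowing the acceptance probabilities. The algorithm applies a single threshold along a random schedule.

\medskip
\noindent\textbf{Keywords.} Prophet Inequalities $\cdot$ Single Sample $\cdot$ Markov Decision Processes $\cdot$ Random Delay.
\end{abstract}

\section{Introduction}

A freelance translator sees one call for tenders each morning. A bid commits her until the client answers, which takes an unpredictable time, and the answer may be no. She knows how the procedure works, but she has no statistical model of future fees. All she has is last season's list. Her choices determine which opportunities she will meet later, and the best of those may be too rare to appear on the list.

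The classical \textit{prophet inequality} treats the simplest decision of this kind. An agent who must stop at one of several independent values with known distributions can earn half of their expected maximum, and no larger fraction can be guaranteed \cite{KS77,SC84}. Rubinstein, Wang and Weinberg \cite{RWW20} showed that one sample from each distribution already gives $1/2$.

Martinez, Garrido-Lucero, Grandi and P\'erez-Salazar \cite{MGGP26} added \textit{delayed and uncertain acceptance} ($\PIDUA$). With known distributions and i.i.d.\ delays of mean $d$, they showed that the ratio against the prophet falls to $1/(d+2)$. They also studied a \textit{value-aware decision-maker}, who foresees the values but faces the same random delays and rejections as the online agent. Against her, the ratio remains $1/2$.

The value-aware agent makes sense in any Markov decision process, where she measures the worth of foreseeing rewards. This suggests two general questions. \textit{Which property of the dynamics determines the constant in a prophet inequality? For which dynamics does one sample achieve that constant?} We answer both for finite-horizon processes with known transitions and rewards that are independent across stages.

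\subsection{Contributions and Techniques}

Let $Q$ be the set of state--action occupancy vectors of the process. Assume for this overview that every action may pay a reward, and let $r_v$ be the largest probability with which a policy reaches state $v$. Define
\[
\rho:=\max\bigl\{c:\ \text{for each }x\in Q\text{ there is }y\in Q\text{ with }y\ge cx\text{ and }y(v)\ge c\,r_v\text{ for all }v\bigr\},
\]
where $y(v)$ is the probability of visiting $v$ under $y$. The first condition asks $y$ to imitate a given policy. The second asks it to remain available for a surprise at any state.

\begin{introA}[Theorem~\ref{thm:main}]
Fix a finite process with known transitions. In the worst case over non-negative rewards that are independent across stages and revealed stage by stage, each of the following ratios equals $\rho$: known distributions against known realizations, one sample against known distributions, and one sample against known realizations. No finite number of samples does better than one.
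\end{introA}

We also show that $1/(\kappa+1)\le\rho\le1/\kappa$ for a covering number $\kappa$ of the states. In $\PIDUA$, the policy that never applies visits every state, so $\kappa=1$. Hence the $1/2$ of \cite{MGGP26} holds with one sample and with non-identical delays. For path selection in a directed acyclic graph, $\kappa$ is the width, and we determine $\rho$ for every graph (Corollary~\ref{cor:dag}).

The algorithm stores a table of rewards, initially the sample, and follows a plan computed from that table. It sometimes overwrites the current stage of the table with the real rewards. The difficulty is that one overwrite can change the whole plan, including decisions that have already been made. The next lemma resolves this.

\begin{introB}[Lemma~\ref{lem:exchange}]
Suppose that the probability of visiting each state and overwriting there does not depend on the stored table. Then the table keeps its original law. Conditionally on its current content, the agent's position is distributed as if she had followed the current plan from the start.
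\end{introB}

The condition $y(v)\ge c\,r_v$, which rare large rewards force even on an agent who knows the distributions, is exactly what permits such overwrites. This is why sampling costs nothing.

Treating many resources as one large process would give a poor constant. For XOS valuations, no loss occurs.

\begin{introC}[Theorem~\ref{thm:market}]
Let each resource be a known process in which every reachable paying state can be reached with certainty. Let independent buyers have XOS valuations over the actions of the resources. Against the value-aware agent, one sample per buyer attains the smallest $\rho$ among the resources. This is optimal even with known distributions.
\end{introC}

This contains the recent single-sample $1/2$ for XOS auctions \cite{XOSa,XOSb}, and extends it to goods that return after random delays. We make no claim about the running time of this algorithm.

These results require the transitions, which in $\PIDUA$ include the acceptance probabilities. Against the prophet, a different argument removes that requirement.

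\begin{introD}[Theorem~\ref{thm:threshold}]
In $\PIDUA$ with i.i.d.\ delays of known law and mean $d$, one sample of each product of value and acceptance indicator suffices for the optimal ratio $1/(d+2)$. The algorithm uses a single threshold along a random schedule.
\end{introD}

The worst-case optimality of single thresholds under delay was left open in \cite{MGGP26}. The answer is positive when the schedule is allowed, and negative without it (Remark~\ref{rem:pure}).

\subsection{Related Literature}

\noindent\textbf{Delays and reusable resources.} The value-aware benchmark and the three-agent comparison follow \cite{MGGP26}. Their analysis reduces values to constants plus long shots, a device that goes back to Hill and Kertz \cite{HK81}. Our hard instances have the same form. With known distributions, $1/2$ guarantees for reusable resources appear in \cite{DSSX18,RST20}.
\smallskip

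\noindent\textbf{Planning against a prophet.} Cristi and Oren \cite{CO24} studied directed acyclic graphs of width $k$ with known distributions. They proved a guarantee of $1/(2k)$ and an upper bound of $1/(k+1)$, and matched the latter when the graph is covered by $k$ disjoint paths. Like their algorithm and that of Alaei \cite{Ala14}, ours divides a target probability by the probability of being available. Merlis, Baudry and Perchet \cite{MBP24} characterized, for each transition kernel, the loss of an agent who sees \emph{no} reward before acting against agents with lookahead. They also use occupancy vectors, long shots and duality, and they relate their ratio to the coverability coefficient of \cite{XFBJK23}, of which $\kappa$ is a state-level version. Our online agents see the current rewards, as in a prophet inequality.
\smallskip

\noindent\textbf{Single-sample prophet inequalities.} The model is due to Azar, Kleinberg and Weinberg \cite{AKW14}. After \cite{RWW20}, the optimal ratio $1/2$ was obtained for matroids \cite{ABHM26,ABHHMS26} and for XOS auctions \cite{XOSa,XOSb}. The idea of overwriting a stored vector while preserving its product law appears in Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM26}. They use the fact that one overwrite moves a matroid optimum by at most one exchange, which has no analogue in our setting. The proof of Theorem~\ref{thm:market} uses conditioning on the suffix of the samples, as in \cite{XOSb}. To our knowledge, neither the formula for $\rho$ nor its attainability from one sample was known for general processes.

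\section{Model}\label{sec:model}

This section defines the processes, the agents and the ratios. We write $[n]:=\{1,\dots,n\}$. For a vector $y$ indexed by state--action pairs, we write $y(v):=\sum_a y(v,a)$.

\begin{definition}
A \textbf{process} has a finite set $V$ of states, partitioned into stages $V_1,\dots,V_n$, and a finite non-empty set of actions at each state. It has an initial law $\pi$ on $V\cup\{\bot\}$ and, for each $v\in V_t$ and action $a$, a transition law $P(\cdot\mid v,a)$ on $V_{t+1}\cup\dots\cup V_n\cup\{\bot\}$. A set $E$ of state--action pairs is designated as \textbf{paying}.

A \textbf{table} is a non-negative vector indexed by the pairs and vanishing outside $E$. An \textbf{instance} is a random table $X$ with finite expectation whose blocks $X_t:=(X(v,a))_{v\in V_t,\,a}$ are independent. Entries within a block may be arbitrarily dependent.
\end{definition}

The agent starts at a state drawn from $\pi$. On entering $v\in V_t$, she sees $X_t$, chooses an action $a$ and earns $X(v,a)$. She then moves according to $P(\cdot\mid v,a)$, with fresh randomness. Play ends at $\bot$, and the blocks of skipped stages are never shown. All agents know the process. We assume that some paying pair can be played with positive probability.

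Stages of the form $\{t\}\times\mathcal S$ give the episodic model of \cite{MBP24}. Stages with one state give a model in which the agent sees only the rewards at her own state, as in \cite{CO24}.

For any agent who does not foresee transitions, the probabilities of playing the pairs form a vector in the polytope
\begin{equation}\label{eq:Q}
Q:=\Bigl\{y\ge0:\ y(v)=\pi(v)+\sum_{(w,a)}y(w,a)P(v\mid w,a)\ \text{ for all }v\in V\Bigr\}.
\end{equation}
Conversely, each $y\in Q$ is realized by playing $a$ at $v$ with probability $y(v,a)/y(v)$. Let $Q_E$ be obtained from $Q$ by setting the coordinates outside $E$ to zero.
\medskip

\noindent\textbf{Sampler.} An $m$-sample algorithm receives $m$ independent copies of $X$ before play, and nothing else about its law. We write $\ALG(X)$ for its expected payoff.
\medskip

\noindent\textbf{Decision-Maker.} This agent knows the law of $X$. Her optimal expected payoff is $\DM(X)$.
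\medskip

\noindent\textbf{Value-Aware Decision-Maker.} This agent knows the realization of $X$ in advance. Her optimal expected payoff is $\VA(X):=\E[\max_{x\in Q_E}\ip Xx]$.
\medskip

The decision-maker can generate samples, so $\ALG\le\DM\le\VA$. More generally, a \textbf{benchmark} is a non-empty polytope $B\ne\{0\}$ of tables. Its value is $\OPT_B(X):=\E[\max_{x\in B}\ip Xx]$.

\begin{definition}
For a fixed process, define
\[
\alpha:=\inf_X\frac{\DM(X)}{\VA(X)},\qquad
\sigma_m:=\sup_{\ALG}\inf_X\frac{\ALG(X)}{\DM(X)},\qquad
\tau_m:=\sup_{\ALG}\inf_X\frac{\ALG(X)}{\VA(X)}.
\]
The suprema range over $m$-sample algorithms, and the infima over instances with a positive denominator.
\end{definition}

\begin{definition}
For a benchmark $B$, let $r_v:=\max_{x\in B}x(v)$. A number $c\ge0$ is \textbf{feasible} if for each $x\in B$ there is $y\in Q$ such that
\begin{equation}\label{eq:feasible}
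y\ge cx\qquad\text{and}\qquad y(v)\ge c\,r_v\ \text{ for all }v\in V.
\end{equation}
Let $\rho(B)$ be the largest feasible number. For $B=Q_E$, write $\rho:=\rho(Q_E)$ and define $\kappa$ by
\[
\frac1\kappa:=\max_{\nu\in Q}\ \min_{v:\,r_v>0}\frac{\nu(v)}{r_v}.
\]
\end{definition}

By compactness, the feasible numbers form a closed bounded interval containing $0$. By convexity, it suffices to check \eqref{eq:feasible} at the vertices of $B$. Thus $\rho(B)$ is the minimum of finitely many linear programming values. Averaging policies that attain the numbers $r_v$ shows that $\kappa\le|V|$.
\medskip

\noindent\textbf{Delayed and uncertain acceptance.} In $\PIDUA$, option $i\in[n]$ has a value $X_i\ge0$, an acceptance indicator $A_i$ with mean $p_i$, and a delay $D_i\in\{0,1,\dots\}$, all independent. The agent sees $X_i$ and may apply. If she applies and $A_i=1$, she receives $X_i$ and stops. If she applies and $A_i=0$, she resumes at option $i+D_i+1$. The prophet earns $\E[\max_iA_iX_i]$.

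This is a process with stages $V_i=\{i\}$, in which indices above $n$ mean $\bot$. Passing pays nothing and leads to $i+1$. Applying pays the expected reward $p_iX_i$ and leads to $\bot$ with probability $p_i$, and to $i+D_i+1$ otherwise.

The prophet is a benchmark in our sense. For a total order $\prec$ on $[n]$, put $x^\prec(i,\text{apply}):=\prod_{h\prec i}(1-p_h)$. Given the values, $\sum_ip_iX_i\,x^\prec(i,\text{apply})$ is the expected value of the first accepted option in that order. It is largest when the values are in decreasing order, where it equals the prophet's payoff. So we may take $B$ to be the convex hull of the vectors $x^\prec$.

\section{Worst-Case Competitive Ratios}\label{sec:ratios}

We now state the main result.

\begin{theorem}\label{thm:main}
For every process and every $m\ge1$,
\[
\alpha=\sigma_m=\tau_m=\rho,\qquad\text{and}\qquad\frac1{\kappa+1}\le\rho\le\frac1\kappa .
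\]
More generally, for every benchmark $B$, a one-sample algorithm earns at least $\rho(B)\,\OPT_B(X)$ on every instance, and $\inf_X\DM(X)/\OPT_B(X)=\rho(B)$.
\end{theorem}

Two consequences are immediate.
\begin{itemize}
\item If one policy maximizes the probability of reaching every state at once, then $\kappa=1$, and one sample gives half of $\VA$. This covers optimal stopping of any known finite-horizon Markov chain, where the policy is never to stop.
\item Consider $\PIDUA$ with any known probabilities $p_i>0$ and any known delay laws. Against either the value-aware agent or the prophet, one sample gives the same worst-case ratio as known value distributions. Against the former, this ratio is at least $1/2$.
\end{itemize}

Section~\ref{sec:algorithm} gives the algorithm, Section~\ref{sec:upper} proves the matching upper bounds, and Section~\ref{sec:dag} evaluates $\rho$ on graphs.

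\subsection{Sampler versus Benchmark}\label{sec:algorithm}

Fix a benchmark $B$ and a feasible $c$. For each vertex $x$ of $B$, fix $y\in Q$ satisfying \eqref{eq:feasible}. Also fix $z$ such that
\begin{equation}\label{eq:z}
cx\le z\le y\qquad\text{and}\qquad z(v)=c\,r_v\ \text{ for all }v\in V.
\end{equation}
Such a $z$ exists because $c\,x(v)\le c\,r_v\le y(v)$, so we may choose $z(v,\cdot)$ on the segment from $c\,x(v,\cdot)$ to $y(v,\cdot)$. For a table $u$, let $x^u$ be a vertex maximizing $\ip ux$, with ties broken by a fixed order. Let $y^u$ and $z^u$ be the corresponding vectors.
\medskip

\noindent\textbf{The exchange algorithm.} Store a table $U$, initially the sample. At a state $v\in V_t$, toss a fresh coin with success probability $c\,r_v/y^U(v)$.
\begin{itemize}
\item On success, \emph{exchange}: replace the block $U_t$ by $X_t$. Then play $a$ with probability $z^U(v,a)/(c\,r_v)$, using the updated table.
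\item On failure, keep $U$ and play $a$ with probability
\[
\frac{y^U(v,a)-z^U(v,a)}{y^U(v)-c\,r_v}.
\]
\end{itemize}
By \eqref{eq:z}, each branch specifies a probability distribution whenever it can occur. If $y^U(v)=0$, keep $U$ and play arbitrarily. The proof below shows that this has probability zero.

Let $F$ be the law of $X$. Let $U^t$ be the stored table after stage $t$, with $U^0$ the sample. Let $W_t$ be the first state visited in a stage later than $t$, or $\bot$ if there is none.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
For each $t\in\{0,\dots,n\}$, the table $U^t$ has law $F$. For every state $w$ in a later stage,
\begin{equation}\label{eq:invariant}
\Prob(W_t=w\mid U^t=u)=f_t^u(w):=\pi(w)+\sum_{v\in V_1\cup\dots\cup V_t}\sum_a y^u(v,a)P(w\mid v,a).
\end{equation}
Moreover, for $t\ge1$ and $v\in V_t$,
\begin{equation}\label{eq:collected}
\Prob(\text{visit }v,\ \text{exchange there, and play }a\mid U^t=u)=z^u(v,a).
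\end{equation}
\end{lemma}

\begin{proof}
For $t=0$, the claim holds because the initial state is independent of the sample. Suppose it holds for $t-1$, and let $v\in V_t$. By \eqref{eq:Q}, $f_{t-1}^u(v)=y^u(v)$. Multiplying by the coin probabilities gives the following identities between measures in $u$:
\begin{align}
\Prob(U^{t-1}\in du,\ W_{t-1}=v,\ \text{exchange at }v)&=c\,r_v\,F(du),\label{eq:ex}\\
\Prob(U^{t-1}\in du,\ W_{t-1}=v,\ \text{no exchange at }v)&=(y^u(v)-c\,r_v)\,F(du).\label{eq:noex}
\end{align}
The right-hand side of \eqref{eq:ex} is a constant multiple of the product measure $F$. The real block $X_t$ is independent of $U^{t-1}$, $W_{t-1}$ and the coin, taken together. Replacing block $t$ by $X_t$ therefore preserves this measure, so \eqref{eq:ex} also holds with $U^t$ in place of $U^{t-1}$. The same is true of \eqref{eq:noex}, since the table does not change in that case.

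If $W_{t-1}\notin V_t$, then $U^t=U^{t-1}$ and $W_t=W_{t-1}$. Combining the cases, $(U^t,W_{t-1})$ has the same law as $(U^{t-1},W_{t-1})$. In particular, $U^t$ has law $F$.

In both branches, the action probabilities are computed from $U^t$. Given $U^t=u$, the pair $(v,a)$ is thus played after an exchange with probability $z^u(v,a)$, which is \eqref{eq:collected}. It is played without an exchange with probability $y^u(v,a)-z^u(v,a)$. The total is $y^u(v,a)$. Since the transition uses fresh randomness,
\[
\Prob(W_t=w\mid U^t=u)=f_{t-1}^u(w)+\sum_{v\in V_t}\sum_a y^u(v,a)P(w\mid v,a)=f_t^u(w).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
On every instance, the exchange algorithm satisfies $\ALG(X)\ge c\,\OPT_B(X)$.
\end{proposition}

\begin{proof}
After an exchange at $v\in V_t$, the real reward of action $a$ is $U^t(v,a)$. The rewards at all other steps are non-negative. Lemma~\ref{lem:exchange} and \eqref{eq:z} give
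\[
\ALG(X)\ge\sum_{t=1}^n\sum_{v\in V_t}\sum_a\int u(v,a)\,z^u(v,a)\,F(du)\ge c\int\ip u{x^u}\,F(du)=c\,\OPT_B(X).\qedhere
\]
\end{proof}

\subsection{Matching Upper Bounds}\label{sec:upper}

Both upper bounds come from one separating hyperplane.

\begin{lemma}\label{lem:separation}
If $c>\rho(B)$, there are $x\in B$, a table $u$ and numbers $\lambda_v\ge0$ such that
\begin{equation}\label{eq:separation}
\max_{y\in Q}\Bigl(\ip uy+\sum_v\lambda_vy(v)\Bigr)<c\Bigl(\ip ux+\sum_v\lambda_vr_v\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Choose $x\in B$ for which \eqref{eq:feasible} has no solution. In $\mathbb R^E\times\mathbb R^V$, the compact convex set $\{(y|_E,(y(v))_v):y\in Q\}$ is disjoint from the closed convex set of points that dominate $(cx|_E,cr)$. A linear functional $(u,\lambda)$ therefore has its maximum on the first set strictly below its infimum on the second. This infimum is finite, so $u,\lambda\ge0$ and it is attained at $(cx|_E,cr)$.
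\end{proof}

\begin{proposition}\label{prop:known}
If $c>\rho(B)$, some instance satisfies $\DM(X)<c\,\OPT_B(X)$.
\end{proposition}

\begin{proof}
Take $x,u,\lambda$ from Lemma~\ref{lem:separation}. Let $(\xi_v)_{v\in V}$ be independent Bernoulli variables with mean $\varepsilon$, and set
\[
X(v,a):=u(v,a)+\lambda_v\xi_v/\varepsilon\qquad\text{for }(v,a)\in E.
\]
Consider an online policy, and let $y\in Q$ be its occupancy vector. Whether it visits $v$ is independent of $\xi_v$. Its expected payoff is therefore at most $\ip uy+\sum_v\lambda_vy(v)$. So $\DM(X)$ is at most the left-hand side of \eqref{eq:separation}.

The benchmark earns at least $\ip ux$ if all $\xi_v$ vanish, and at least $\lambda_vr_v/\varepsilon$ if only $\xi_v$ equals one. Hence
\[
\OPT_B(X)\ge(1-\varepsilon)^{|V|}\Bigl(\ip ux+\sum_v\lambda_vr_v\Bigr).
\]
Since \eqref{eq:separation} is strict, the claim holds for small $\varepsilon$.
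\end{proof}

\begin{proposition}\label{prop:samples}
If $c>\rho$, then for every $m$-sample algorithm some instance satisfies $\ALG(X)<c\,\DM(X)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:separation} to $B=Q_E$. Let $y$ be the occupancy vector of the algorithm on the deterministic instance $u$. If $\ip uy<c\ip ux$, this instance proves the claim, because the decision-maker can earn $\ip ux$.

Otherwise, \eqref{eq:separation} gives a state $v$ with $y(v)<c\,r_v$. Modify the instance so that, with probability $\varepsilon$, a bonus $\varepsilon^{-2}$ is added to every paying action at $v$. With probability at least $1-m\varepsilon$, no sample shows the bonus. In that case, the algorithm behaves as on the instance $u$ before the stage of $v$. It thus visits $v$ with probability at most $y(v)+m\varepsilon$, independently of the real bonus. The decision-maker can follow a policy that attains $r_v$. Therefore
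\[
\ALG(X)\le\sum_{e\in E}u(e)+\frac{y(v)+m\varepsilon}{\varepsilon}\qquad\text{and}\qquad\DM(X)\ge\frac{r_v}\varepsilon .
\]
The ratio is below $c$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lower} and~\ref{prop:known} prove the statement for general $B$. For $B=Q_E$, Proposition~\ref{prop:lower} and $\ALG\le\DM\le\VA$ give $\rho\le\tau_m\le\min(\alpha,\sigma_m)$. Propositions~\ref{prop:known} and~\ref{prop:samples} give $\alpha\le\rho$ and $\sigma_m\le\rho$.

The second condition in \eqref{eq:feasible} shows that $\rho\le1/\kappa$. For the lower bound, let $\nu$ attain the maximum defining $\kappa$, and put $c=1/(\kappa+1)$. Given $x\in Q_E$, choose $x'\in Q$ agreeing with $x$ on $E$, and set
\begin{equation}\label{eq:mixture}
y:=c\,x'+(1-c)\,\nu\in Q.
\end{equation}
Then $y\ge cx$ and $y(v)\ge(1-c)r_v/\kappa=c\,r_v$. So $c$ is feasible.
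\end{proof}

\begin{remark}
With the plans \eqref{eq:mixture}, the exchange algorithm attains $1/(\kappa+1)$ in time polynomial in the size of the process. It solves one linear program for $\nu$, and computes $x'$ by backward induction, with fixed tie-breaking, whenever the table changes. We do not claim that $\rho$ itself can be computed in polynomial time.
\end{remark}

\begin{remark}
The upper bounds range over all instances on the process. If rewards are required to agree across states, as in matroid selection, Theorem~\ref{thm:main} still gives a guarantee, but it need not be tight.
\end{remark}

\subsection{Directed Acyclic Graphs}\label{sec:dag}

In the model of \cite{CO24}, the agent walks from a source to a distinct sink in a directed acyclic graph. Every vertex lies on a source--sink path, which we simply call a path. Arc values are independent across tail vertices, and are seen on reaching the tail. This is a process with one stage for each non-sink vertex, in topological order. Its transitions are deterministic, so the value-aware agent is the prophet.

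Call two vertices or arcs \emph{comparable} if some path contains both. The \emph{width} is the largest number of pairwise incomparable vertices.

\begin{corollary}\label{cor:dag}
On a graph of width $k$, the optimal ratio against the prophet is the same with one sample as with known distributions. It equals $1/(k+1)$ if there are $k$ vertices and one arc that are pairwise incomparable. It equals $1/k$ otherwise.
\end{corollary}

\begin{proof}
Here $Q$ is the convex hull of the paths, and $r_v=1$ for every non-sink vertex. For a path $x$, order the non-sink vertices together with the arcs of $x$ by reachability. Let $k_x$ be the size of a largest antichain. Condition \eqref{eq:feasible} asks for a random path that contains each of these objects with probability at least $c$.

A path meets an antichain at most once, so $c\le1/k_x$. Conversely, Dilworth's theorem \cite{Dil50} states that a finite poset whose largest antichain has size $k_x$ is a union of $k_x$ chains. Each chain extends to a path, and a uniform choice among these paths attains $c=1/k_x$. Thus $\rho=1/\max_xk_x$.

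The arcs of $x$ form a chain, so $k\le k_x\le k+1$. The upper value occurs exactly when one of these arcs and $k$ vertices are pairwise incomparable. Every arc lies on a path, so Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Markets with Many Resources}\label{sec:market}

We next consider several processes whose rewards are coupled by buyers.

\begin{definition}
A \textbf{market} consists of finitely many known processes, called resources, with common stage indices $1,\dots,n$. A resource is \textbf{present} at stage $t$ if its current state belongs to that stage.

At stage $t$, the agent sees the \textbf{type} $X_t$ of a buyer. A type is a finite non-empty list of \textbf{clauses}. A clause assigns a non-negative number to each paying pair of stage $t$ in each resource, and zero to the other pairs. The agent chooses an action for each present resource. She earns the maximum, over the clauses, of the sum of the entries of the pairs played. The present resources then move, each according to its own transition law. These moves may be coupled in a known way that depends on the states and actions.

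Types are independent, and the largest entry of each type has finite expectation. The value-aware agent knows all types in advance.
\end{definition}

Call a process \textbf{sure} if $r_v\in\{0,1\}$ for all $v$, where $r_v$ is computed for $B=Q_E$. Equivalently, each reachable state with a paying action is reached with probability one by some policy. The graphs of Section~\ref{sec:dag} are sure, and so are all $\PIDUA$ processes.

\begin{theorem}\label{thm:market}
Consider a market of sure resources with ratios $\rho_j$, and let $c:=\min_j\rho_j$. Given one sample of each type, an online algorithm earns at least $c$ times the value of the value-aware agent. No larger ratio can be guaranteed in this market, even with known distributions.
\end{theorem}

For example, suppose that buyer $t$ has an XOS valuation over goods and accepts an offered bundle with a known probability after a delay of known law. Acceptance and delay are independent of the valuations, and rejected goods return to the seller. Each good is a sure process with $\kappa=1$, so one sample gives $1/2$. The same holds for goods rented out for random durations with known laws.

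\begin{proof}
For the upper bound, use single-clause types supported on a resource with $\rho_j=c$. Any market policy induces an occupancy vector in that resource's polytope $Q$, so the proof of Proposition~\ref{prop:known} applies unchanged.
\smallskip

\noindent\textbf{Plans.} For each profile $u$ of types, fix an optimal deterministic policy for the whole market by backward induction, with fixed tie-breaking. For a given resource, let $x^u\in Q_E$ list the probabilities with which this policy plays its paying pairs. Choose $y^u\in Q$ satisfying \eqref{eq:feasible} for $x^u$. There are finitely many policies, so these choices can be made measurably. We omit the index of the resource.

Let $S_1,\dots,S_n$ be the samples. For $t\in[n+1]$, let $G_t$ consist of the unordered pairs $\{S_s,X_s\}$ for $s<t$ and the samples $S_s$ for $s\ge t$. Consider the $2^{t-1}$ profiles that use either $S_s$ or $X_s$ at each $s<t$, and $S_s$ at each $s\ge t$. For a function $g$ of profiles, let $\bar g_t$ be its average over them. This average is a function of $G_t$. At stage $t$, the agent knows both $G_t$ and $G_{t+1}$.
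\smallskip

\noindent\textbf{Algorithm.} At stage $t$, form a profile $\widehat U$ as follows. For each $s<t$, make a fresh fair choice between $S_s$ and $X_s$. Use $X_t$ at stage $t$, and the samples afterwards. Simulate the optimal policy for $\widehat U$ from the beginning, with fresh randomness. Then treat each present resource, in state $v$, by these rules.
\begin{itemize}
\item If the simulation plays a paying pair $(v,a)$ at this same state, \emph{follow} it by playing $a$ with probability $c/\bar y_t(v)$.
\item If the resource does not follow, draw its action with probabilities proportional to $\bar y_{t+1}(v,\cdot)-c\,\bar x_{t+1}(v,\cdot)$. Play arbitrarily if this vector vanishes.
\end{itemize}
In the first rule $r_v>0$, so $r_v=1$ and $\bar y_t(v)\ge c$. The vector in the second rule is non-negative by \eqref{eq:feasible}.
\smallskip

\noindent\textbf{Invariant.} We prove by induction on $t$ that, for each resource and each pair $(v,a)$ in a stage before $t$,
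\begin{equation}\label{eq:marketinv}
\Prob(\text{play }(v,a)\mid G_t)=\bar y_t(v,a).
\end{equation}
This is vacuous for $t=1$. Assume it for $t$. Transitions have the prescribed laws conditionally on all types and samples. So \eqref{eq:Q} gives $\Prob(\text{visit }v\mid G_t)=\bar y_t(v)$ for every state $v$ of stage $t$.

The type $X_t$ is independent of $G_t$ and the earlier play, taken together. These conditional probabilities are therefore unchanged if we also condition on $X_t$. Moreover, $G_{t+1}$ is a function of $(G_t,X_t)$. Given $G_{t+1}$, the two ways of assigning the pair at stage $t$ to the sample and the real type are equally likely. Hence, for bounded $g$,
\begin{equation}\label{eq:average}
\E[\bar g_t\mid G_{t+1}]=\bar g_{t+1}=\E[g(\widehat U)\mid G_{t+1}].
\end{equation}
It follows that \eqref{eq:marketinv} holds at $t+1$ for pairs in stages before $t$. It also follows that a state $v$ of stage $t$ is visited with probability $\bar y_{t+1}(v)$ given $G_{t+1}$.

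Given all that has happened so far, the law of $\widehat U$ and of the simulation depends only on $(G_t,X_t)$. Given $(G_t,X_t)$, they are thus independent of the real state. For every paying pair $(v,a)$ of stage $t$, the factor $\bar y_t(v)$ cancels and we obtain
\begin{equation}\label{eq:follow}
\Prob(\text{follow with }(v,a)\mid G_t,X_t,\widehat U,\text{simulation})=c\cdot\mathbf 1\{\text{the simulation plays }(v,a)\}.
\end{equation}
By \eqref{eq:average}, the resource follows with $(v,a)$ with probability $c\,\bar x_{t+1}(v,a)$ given $G_{t+1}$. So it visits $v$ without following with probability $\bar y_{t+1}(v)-c\,\bar x_{t+1}(v)$. The distribution in the second rule depends only on $G_{t+1}$, so that rule contributes $\bar y_{t+1}(v,a)-c\,\bar x_{t+1}(v,a)$. The two contributions sum to $\bar y_{t+1}(v,a)$, completing the induction.
\smallskip

\noindent\textbf{Payoff.} Take a clause attaining the simulated payoff at stage $t$. It is a clause of the real type $X_t$. The real payoff is at least the sum of its entries over the followed pairs. By \eqref{eq:follow}, the expectation of this sum is $c$ times the expected simulated payoff. Finally, $\widehat U$ has the law of $(X_1,\dots,X_n)$, so the expected simulated payoff is that of the value-aware agent at stage $t$. Summing over $t$ proves the theorem.
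\end{proof}

\section{Delayed Acceptance with Unknown Probabilities}\label{sec:threshold}

We return to $\PIDUA$. The agent now knows the delay laws, but neither the value distributions nor the acceptance probabilities. She holds one independent copy $Z_i'$ of each $Z_i:=A_iX_i$.

\begin{theorem}\label{thm:threshold}
Let the pairs $(X_i,A_i)$ be independent across $i$, with arbitrary dependence inside each pair. Let the delays be independent of each other and of these pairs, with known laws satisfying
\begin{equation}\label{eq:load}
\sum_{h<i}\Prob(D_h\ge i-h)\le d\qquad\text{for all }i\in[n].
\end{equation}
The algorithm below, which uses one threshold along a random schedule, satisfies
\[
\Prob(\text{payoff}>z)\ge\frac1{d+2}\,\Prob\bigl(\max_iZ_i>z\bigr)\qquad\text{for all }z\ge0.
\]
In particular, it earns at least $1/(d+2)$ of the prophet's expected value.
\end{theorem}

Condition \eqref{eq:load} holds for i.i.d.\ delays with mean $d$. For every such delay law, the worst-case ratio is $1/(d+2)$ even when all distributions are known \cite[Theorem~1]{MGGP26}. The constant is therefore optimal.

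If $n=1$, apply to the only option. Assume from now on that $n\ge2$, and put $q:=1/(d+1)$ and $c:=1/(d+2)$. To break ties, attach an independent uniform label to each option and each sample, and compare values lexicographically with their labels. The numbers $X_i$ and $Z_i$ carry the same label.
\medskip

\noindent\textbf{The schedule.} Let $f_i:=1-q\sum_{h<i}\Prob(D_h\ge i-h)$, so that $f_i\ge q$ by \eqref{eq:load}. The \emph{full schedule} is free at time $1$. When free at time $i$, it \emph{hits} $i$ with probability $q/f_i$ and is next free at $i+D_i+1$. If it does not hit $i$, it is free at $i+1$.

Suppose that each $h<i$ is hit with probability $q$. The events that $h$ is hit and $D_h\ge i-h$ are disjoint, so the schedule is free at $i$ with probability $f_i$. By induction, every option is hit with probability exactly $q$.

The \emph{schedule started at $h$} hits nothing before $h$, hits $h$, and continues by the same rule. From time $h$ on, it has the law of the full schedule conditioned on hitting $h$.
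\medskip

\noindent\textbf{The algorithm.} Choose one of two modes.
\begin{itemize}
\item With probability $c/q=1-c$, let $\ell$ be the index of the largest sample, and use the full schedule.
\item With probability $c$, let $\ell$ be the index of the second largest sample, and start the schedule at the index of the largest sample.
\end{itemize}
Set the threshold $\theta:=Z'_\ell$. Apply to each hit option $i\ne\ell$ with $X_i>\theta$. At any other hit option, wait for a privately drawn copy of its delay.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Continue the schedule with privately drawn delays after the search ends. Real and private delays have the same law and are independent of values and acceptances. Given the mode and the starting point, the schedule is therefore independent of all $Z_i$ and $Z_i'$.

Let $K$ be the first hit option $i\ne\ell$ with $Z_i>\theta$, if there is one. Every application before $K$ is rejected. If $Z_K$ has positive value, the agent applies to $K$ and is accepted. So her payoff is at least $Z_K$, and it suffices to prove that, for each $j$,
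\begin{equation}\label{eq:law}
\Prob(K=j\mid Z_j)=c\,\Prob\bigl(Z_j>\max_{i\ne j}Z_i\mid Z_j\bigr).
\end{equation}

Fix $j$ and an index $\ell\ne j$. Condition on $Z'_\ell=\theta$ and on $Z_j$, with $Z_j>\theta$. Let $I:=[n]\setminus\{j,\ell\}$ and define
\[
R:=\{i\in I:Z_i>\theta\},\qquad R':=\{i\in I:Z'_i>\theta\},\qquad b:=\Prob(Z'_j>\theta).
\]
The threshold comes from $\ell$ and $K=j$ in exactly three disjoint cases.
\begin{enumerate}
\item The first mode is chosen, $R'=\emptyset$ and $Z'_j<\theta$. The full schedule hits $j$ and no earlier member of $R$.
\item The second mode is chosen, $R'=\{h\}$ with $h<j$ and $h\notin R$, and $Z'_j<\theta$. The schedule started at $h$ hits $j$ and no member of $R$ between $h$ and $j$.
\item The second mode is chosen, $R'=\emptyset$ and $Z'_j>\theta$. The schedule then starts at $j$.
\end{enumerate}

For $M\subseteq I$, let $\varphi(M)$ be the probability that the full schedule hits $j$ and no earlier member of $M$. For $h\in M$ with $h<j$, let $\varphi_h(M)$ be the probability that the schedule started at $h$ hits $j$ and no member of $M$ strictly between $h$ and $j$. Splitting the event that the full schedule hits $j$ according to its last earlier hit in $M$ gives
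\begin{equation}\label{eq:lasthit}
q=\varphi(M)+\sum_{h\in M,\ h<j}q\,\varphi_h(M).
\end{equation}

Let $w(M):=\Prob(R=M,\ R'=\emptyset)$. For $h\in M$, exchanging $Z_h$ with $Z'_h$ shows that
\[
\Prob(R=M\setminus\{h\},\ R'=\{h\})=w(M).
\]
By \eqref{eq:lasthit}, the first two cases have total probability
\[
(1-b)\sum_{M\subseteq I}w(M)\Bigl(\frac cq\,\varphi(M)+c\sum_{h\in M,\ h<j}\varphi_h(M)\Bigr)=(1-b)\,c\,\Prob(R'=\emptyset).
\]
The third case has probability $b\,c\,\Prob(R'=\emptyset)$. The total is $c\,\Prob(R'=\emptyset)$.

The event $R'=\emptyset$ says that $\ell$ holds the largest sample among the indices other than $j$. Integrating over $\theta<Z_j$ and summing over $\ell$ gives
\[
\Prob(K=j\mid Z_j)=c\,\Prob\bigl(Z_j>\max_{i\ne j}Z'_i\mid Z_j\bigr).
\]
The vectors $(Z'_i)_{i\ne j}$ and $(Z_i)_{i\ne j}$ have the same law and are independent of $Z_j$. This proves \eqref{eq:law}.
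\end{proof}

\begin{remark}\label{rem:pure}
A rule that applies to \emph{every} available option above a threshold has no positive guarantee. Take all delays equal to $1$. Let option $1$ have value $2$ and acceptance probability $\varepsilon$, and let option $2$ have value $1$ and acceptance probability $1$. Any threshold that admits option $2$ also admits option $1$, whose delay then blocks option $2$. The rule earns at most $2\varepsilon$, while the prophet earns at least $1$.
\end{remark}

\section{Conclusions}

Consider a known finite-horizon process with non-negative rewards that are independent across stages and revealed stage by stage. Its optimal prophet constant is the largest rate at which the agent can imitate any policy while remaining available at every paying state. The same availability lets her exchange sampled rewards for real ones, so one sample attains the constant. The guarantee extends without loss to XOS markets of sure resources. Under delayed and uncertain acceptance with known delay laws, the optimal bound $1/(d+2)$ does not even require the acceptance probabilities.
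\medskip

\noindent\textbf{Future work.} We do not know whether Theorem~\ref{thm:market} holds for resources that move independently but are not sure. Theorem~\ref{thm:threshold} leaves open the case of an unknown delay law. Finally, the exchange algorithm reads the entire block of the current stage. If rewards are correlated across states and only those of the visited state are shown, one sample can fail to attain $\rho$ (Appendix~\ref{app:hidden}). The optimal single-sample ratio in that model remains to be found.

\appendix
\section{Hidden Correlated Rewards}\label{app:hidden}

In this appendix, the agent sees only the rewards of the state she visits. The sample is still a complete table.

\begin{proposition}
In this model, there is a process with $\rho=1/2$ on which the decision-maker guarantees $\VA/2$, but no one-sample algorithm does.
\end{proposition}

\begin{proof}
From the initial state, the agent chooses to move to $v_1$ or $v_2$, which form one stage. At $v_i$, she may stop with reward $R_i$ or move to a final state $w$ with reward $R_3$. No other action pays. The rewards $R_1$ and $R_2$ may be dependent, and $\VA=\E[\max(R_1,R_2,R_3)]$. Only one of $v_1$ and $v_2$ is visited, so $\rho\le1/2$. Mixing any path equally with the path to $w$ through the other state shows that $\rho=1/2$.

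Suppose that the distributions are known. Choose $i\in\{1,2\}$ uniformly. Stop at $v_i$ with the conditional probability, given $R_i$, that $R_i$ is the largest reward under a fixed tie-breaking rule. This collects half of the benchmark's reward from $v_1$ and $v_2$. It reaches $w$ with probability at least $1/2$, independently of $R_3$. So it earns at least $\VA/2$.

Now suppose that a one-sample algorithm guarantees $1/2$. On every bounded instance, it visits each of $v_1$, $v_2$ and $w$ with probability at least $1/2$. Otherwise, an independent rare bonus at that state, as in Proposition~\ref{prop:samples}, would violate the guarantee. Applied to deterministic instances, this shows that it chooses $v_1$ and $v_2$ with equal probability for every sample. Set $R_3=0$ from now on.

First let $(R_1,R_2)$ be uniform on $\{(1,0),(2,0)\}$. Then $\VA=3/2$, and earning $3/4$ requires always stopping at $v_1$. In particular, the algorithm stops when it sees $R_1=1$ and its sample is $(2,0)$.

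Next let $(R_1,R_2)$ be uniform on $\{(1,3),(2,0)\}$, so that $\VA=5/2$. The reward that the algorithm sees at $v_1$ or $v_2$ is uniform on $\{0,1,2,3\}$. It stops there with probability at most $1/2$. To earn $5/4$, it must stop exactly on the values $2$ and $3$. But with positive probability it sees $R_1=1$ with sample $(2,0)$, and then it stops. This is a contradiction.
\end{proof}

\end{document}
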